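# Certifying Model Accuracy under Combined Color and Hue Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Input randomization can make a classifier exactly invariant to color shifts, or exactly invariant to hue shifts, at a modest cost in accuracy. We ask what can be certified when both shifts may occur. We show that alternating them turns any image into any other with the same pattern of proportional pixels. For $k$-bit images the worst-case total size of the shifts needed is $\Theta(k)$, at every resolution. Hence a model invariant to both is constant on almost all images. The cause lies in the three planes on which two color channels are equal, which we call seams. We (i) give a resolution-independent Wasserstein certificate for arbitrary alternations, by erasing the pixels near the seams, (ii) show that on a seam the two shifts simulate an $\ell_\infty$ attack on $N$ pixels with a tenfold budget, and (iii) prove that every resolution-independent smoothing method must lose a band around a seam, of the same order of width as ours.

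## 1 Introduction

A deployed vision model can meet several kinds of distribution shift at once. One stage of an image pipeline changes the white balance, and another adjusts the hue. Robustness certificates, however, are usually derived for one family of transformations at a time.

Kumar, Levine, Goldstein and Feizi [1] certify accuracy under Wasserstein shifts by randomizing the input of a model. Two of their certificates lose nothing as the shift grows. A uniformly random hue rotation certifies 87.9% accuracy on CIFAR-10 against all hue shifts. Keeping one random channel certifies 87.1% against all color shifts, which multiply the three channels by separate gains. It is natural to ask whether one model can have both guarantees, and otherwise what can replace them. The method of [1] does not answer this, because it requires the parameters of successive transformations to add, and these two transformations do not commute.

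In this work we answer both questions. Let $d(x,y)$ be the infimum of the total size of a sequence of color and hue shifts taking $x$ to $y$. Our main result, Theorem 1, shows that

$$d(x,y)\le C\,(k+\log N)$$

for any two $N$-pixel images that have entries at least $2^{-k}$ and no two proportional pixels. Thus four scalar controls, each applied identically to all pixels, can turn a picture of a cat into a picture of a truck. No model that beats chance on such images is invariant to both shifts. We then determine what can be certified at small radii.

**(i) A certificate for the combined shift (Section 5):** We give a smoothing distribution with fifteen random parameters whose accuracy loss at Wasserstein radius $\epsilon$ is at most $6\epsilon/\sigma$, for every $N$. It erases only pixels within $O(\sigma)$ of a seam and changes the others slightly.

**(ii) An $\ell_\infty$ attack hidden in the combined shift (Section 6.1):** On red-tinted monochrome images, $d$ agrees with the $\ell_\infty$ distance between log-intensities up to a factor of 10.

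**(iii) Hardness results for all smoothing methods (Section 6.2):** A smoothing distribution that keeps these images recognizable can certify only radius $O(N^{-1/2})$. Gaussian pixel noise attains this order. The same argument shows that the erased band in (i) has optimal width up to a constant.

## 2 Related Work

Randomized smoothing [2] has been extended to parameterized transformations, and to compositions that stay within a finite-dimensional family [1, 3, 4, 5]. By Theorem 1, color and hue shifts generate no such family. GSmooth [6] handles more general transformations by adding noise inside a learned surrogate. Delattre et al. [7] observe that certified radii for two separate input modalities do not give a joint certificate. Our obstruction is different: it persists when both individual radii are infinite, and it applies to every model. Networks equivariant to hue [8], to commuting shifts of hue, saturation and value [9], and to channel gains [10] have also been built. Corollary 1 shows that exact invariance to HSV hue cannot usefully be combined with exact invariance to gains.

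The $N^{-1/2}$ barrier for additive smoothing against $\ell_\infty$ attacks is due to [11, 12, 13], and [14] studies dimension dependence for input-dependent Gaussian noise. We show that the barrier arises from two global color operations, and our bound allows arbitrary randomization. Its proof uses hypercontractivity to bound set expansion, an idea from [15] that also underlies lower bounds for locality-sensitive hashing [16].

The closest mathematical work is on ensemble control, where a few smooth vector fields steer any finite set of points [17, 18]. We borrow its use of commutators and of a rank condition. With Lipschitz vector fields, separating two points at distance $\rho$ costs order $\log(1/\rho)$. Our bounds do not depend on separation, because the vector field of the HSV hue shift is discontinuous across the seams. The resulting motion resembles the sliding motions of Filippov [19]. We know of no earlier description of the orbits of these two transformations, and of no resolution-independent certificate for their alternations.

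## 3 Preliminaries and Notations

An image $x$ has $N$ pixels $x_i=(r_i,g_i,b_i)$. Let $\mathcal X$ be the set of images with positive real entries whose largest entry is 1. We write $\log$ for $\log_2$, and $C,c$ for positive absolute constants.

A *color shift* multiplies the channels by $2^{\theta_R},2^{\theta_G},2^{\theta_B}$ and then normalizes the largest entry to 1. Its cost is $\|\theta\|_2$. A *hue shift* rotates every HSV hue by the same angle, and its cost is the absolute value of that angle. These are the definitions of [1]. Let $d(x,y)$ be the infimum of the total cost of finite sequences of shifts taking $x$ to $y$, with $d=\infty$ if there are none. Distribution shifts preserve labels and are measured in the Wasserstein distance $W_1^d$.

A smoothing distribution $\mathcal S(x)$ is any probability distribution depending measurably on $x$. It has *certificate* $\psi$, a concave nondecreasing function, if

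$$\mathsf{TV}(\mathcal S(x),\mathcal S(y))\le\psi(d(x,y))\quad\text{whenever } d(x,y)<\infty. \tag{1}$$

By [1, Theorem 1], the accuracy of any model run on a sample from $\mathcal S(x)$ then changes by at most $\psi(\epsilon)$ under shifts with $W_1^d\le\epsilon$. Conversely, such a guarantee for all models and data distributions implies (1), as point masses show.

Suppose that every *single* color or hue shift changes $\mathcal S(x)$ in total variation by at most $L$ times its cost. Then (1) holds with $\psi(\epsilon)=\min(L\epsilon,1)$, by the triangle inequality. Our lower bounds therefore also constrain linear certificates against an adversary who applies only one shift per image.

### 3.1 Composed Transformations

Let $V\ge w\ge m$ be the sorted channel values of a pixel. The *seams* $r=g$, $g=b$ and $b=r$ divide the colors into six *sectors*. Write $H_t$ for the hue shift by the angle $\pi t/3$. It preserves $V$ and $m$. While a pixel stays in one sector, $H_t$ replaces $w$ by $w\pm t(V-m)$, with a sign determined by the sector. Define the *gap* of a pixel as

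$$\gamma=\min(V-w,\;w-m)/V,$$

which vanishes exactly on the seams.

The normalizing constant of a color shift lies between $2^{\min\theta}$ and $2^{\max\theta}$. So the shift changes the natural logarithm of each entry by at most $\sqrt2\ln 2\,\|\theta\|_2\le\|\theta\|_2$. Together with the description of $H_t$, this gives

$$\|x-y\|_\infty\le d(x,y),\qquad \max_i|\ln m(x_i)-\ln m(y_i)|\le d(x,y). \tag{2}$$

Both shifts commute with multiplication by positive scalars. We may therefore omit normalization and let sequences act on all positive arrays. The resulting distance $\tilde d$ satisfies $d\le\tilde d$ on $\mathcal X$, and it is unchanged by permuting the channels.

Let $B_\beta$ multiply the blue channel by $\beta$. A *red word* for $x$ is a sequence of maps $H_t$ and $B_\beta$ throughout which red is strictly the largest channel of every pixel. It leaves the red values unchanged. Write $x\to_\ell y$ if red words of cost at most $\ell$ bring $x$ arbitrarily close to $y$. A red word for $x$ is also one for nearby images and acts continuously on them. Hence $x\to_\ell y$ and $y\to_{\ell'}z$ imply $x\to_{\ell+\ell'}z$.

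The following lemma is proved in Appendix A.

**Lemma 1 (Sliding).** *Let red be strictly the largest channel of each pixel of $x$. Obtain $y$ by multiplying green and blue by $e^s$ in exactly those pixels with $g=b$. If these pixels have $g\le r/2$ in both $x$ and $y$, then $x\to_{5|s|}y$.*

## 4 Reachability under Color and Hue Shifts

Say that $x$ and $y$ have the same *pattern* if, for all $i,j$ and all $\lambda>0$, we have $x_i=\lambda x_j$ exactly when $y_i=\lambda y_j$. Let $n\le N$ be the number of proportionality classes of pixels. A *$k$-bit image* is an image in $\mathcal X$ whose entries are multiples of $2^{-k}$.

**Theorem 1.** *Let $x,y\in\mathcal X$ have all entries at least $2^{-k}$, where $k\ge1$. Then $d(x,y)$ is finite if and only if $x$ and $y$ have the same pattern, and in that case*

$$d(x,y)\le C(k+\log n).$$

*For $k$-bit images with the same pattern, $d(x,y)\le 4Ck$. For every $N\ge2$, some such pair has $d(x,y)\ge(k-1)/\sqrt2$.*

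The proof is in Appendix B. The idea is that a color shift can place one chosen pixel on a seam, where Lemma 1 moves it alone. Moving all pixels in this way would cost order $N$. We first apply a map of cost $O(k+\log N)$ that compresses the required changes by a factor $N$, make the changes, and then undo the compression.

**Corollary 1.**

*(a) If the output distribution of a model is invariant under all color shifts and all hue shifts, it depends only on the pattern of the input. In particular, it is constant on almost all of $\mathcal X$.*

*(b) Suppose the images drawn from $\mathcal D$ have entries at least $2^{-k}$ and no two proportional pixels. There is a shift with $W_1^d\le C(k+\log N)$ under which every classifier has accuracy at most the largest class probability.*

*Proof.* Part (a) is immediate. For (b), move every image to one fixed image of the same kind. The prediction is then independent of the label. ∎

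## 5 Certified Accuracy against Combined Shifts

Inside each sector both shifts are linear. We randomize separately in each sector and use erasure to hide the pixels that could cross between sectors.

For an ordering $\tau$ of the channels, let $(V,w,m)$ now denote the channels of a color $z$ in that order, sorted or not. Put $\gamma_\tau(z)=\min(V-w,w-m)/V$. This is positive only when $\tau$ sorts $z$ strictly.

Draw $\omega=(\theta,(p_\tau,q_\tau)_\tau)$ uniformly from $[-\sigma,\sigma]^{15}$. Let $A_{\tau,\omega}$ be the linear map that replaces $w$ by $w+p_\tau V+q_\tau m$ and then multiplies the channels by $2^\theta$. Define

$$\phi_\omega(z)=\begin{cases}A_{\tau,\omega}z&\text{if }\gamma_\tau(A_{\tau,\omega}z)\ge7\sigma\text{ for some }\tau,\\ (0,0,0)&\text{otherwise.}\end{cases}$$

To sample from $\mathcal S(x)$, apply the same $\phi_\omega$ to all pixels, and normalize the result unless it is entirely black.

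**Theorem 2.** *For $0<\sigma\le1/30$ and every $N$, this smoothing distribution is well defined and has certificate*

$$\psi(\epsilon)=\min(6\epsilon/\sigma,\,1).$$

*No pixel of gap at least $13\sigma$ is erased. Before normalization, each retained pixel changes by at most $3\sigma V$ in every channel. If no pixel is erased, the output is within $4\sigma$ of $x$ in every entry.*

The proof is in Appendix C. The method needs one forward pass per input and no assumption on the base model. The erasure test is applied *after* the random linear map. This is what allows a small shift of the input to be absorbed into $\omega$.

## 6 Hardness Results near the Seams

### 6.1 Simulating Pixel Attacks

For $m\in(0,1/2]^N$ with distinct coordinates, let $x(m)$ be the red-tinted image with pixels $(1,m_i,m_i)$.

**Theorem 3.** *For any two such vectors,*

$$\|\ln m-\ln m'\|_\infty\le d(x(m),x(m'))\le10\,\|\ln m-\ln m'\|_\infty.$$

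The proof is in Appendix D. An arbitrarily small perturbation takes any chosen set of pixels off the seam. All the remaining pixels can then be slid together for the price of sliding one.

### 6.2 Limits on Input Randomization

Fix $0<\epsilon\le1$ and $\beta$ with $|\log\beta|\le\epsilon/4$. For $v\in[0,1]^N$, put $m_i=(1+v_i)/4$, and let $x_\beta(v)$ have pixels $(1,m_i,\beta m_i)$. A *decoder of volume $\alpha\le 1$* measurably assigns to each output $z$ of the smoothing a set $E(z)\subset[0,1]^N$. The set is chosen from a countable family of sets of volume at most $\alpha$.

**Theorem 4.** *Let $\mathcal S$ be any smoothing distribution with certificate $\psi$. Draw $v$ uniformly and draw $Z\sim\mathcal S(x_\beta(v))$. Every decoder of volume $\alpha$ satisfies*

$$\mathbb P[v\in E(Z)]\le\psi(\epsilon)+\alpha^{\epsilon^2/3200}.$$

The proof is in Appendix E. The first term cannot be reduced: revealing the image with probability $p$, and nothing otherwise, has certificate $\psi\equiv p$.

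Consider estimating $v$ by some $\hat v(Z)\in[0,1]^N$ with mean absolute error at most $1/5$. A constant guess already has expected error $1/4$. Round $\hat v$ to a grid of spacing $1/100$. By Hoeffding's inequality, the vectors within mean error $0.21$ of a fixed grid point have volume at most $e^{-cN}$. Therefore

$$\mathbb P\left[\tfrac1N\|v-\hat v(Z)\|_1\le\tfrac15\right]\le\psi(\epsilon)+e^{-c\epsilon^2N}. \tag{3}$$

If this estimate succeeds with probability $2/3$ and $\psi(\epsilon)\le1/2$, then $\epsilon=O(N^{-1/2})$. This order is attained. By (2), Gaussian pixel noise of small constant standard deviation $\sigma$ has certificate $\operatorname{erf}(\sqrt{3N}\epsilon/(2\sqrt2\sigma))$, and it permits such an estimate.

We can now determine how wide the erased band must be. Say that $\mathcal S$ *preserves gap $\gamma$* if its output is almost surely within $1/25$ of $x$ in every entry whenever all pixels of $x$ have gap at least $\gamma$.

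**Corollary 2.** *Let $\epsilon\le1/1200$ and $N\ge C/\epsilon^2$. Some smoothing distribution with $\psi(\epsilon)\le1/2$ preserves gap $156\epsilon$. None preserves gap $\epsilon/30$.*

*Proof.* For the first claim, take $\sigma=12\epsilon$ in Theorem 2. For the second, take $\beta=2^{-\epsilon/4}$. Every pixel of $x_\beta(v)$ has gap at least $(1-\beta)/4\ge\epsilon/30$. The green channel of the output would determine each $v_i$ to within $4/25<1/5$, contradicting (3). ∎

## 7 Conclusion

Color and hue shifts can each be certified without loss, but together they preserve only the proportionalities between pixels. At small radii a resolution-independent certificate is still possible. Its price is a band of colors whose width is proportional to the radius.

These conclusions depend on the corners of the HSV hue shift. If hue is instead rotated linearly about the gray axis, without clipping, every composition preserves the column space of the $N\times3$ pixel matrix, and Theorem 1 fails.

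Our results have several limitations. Our sequences have many stages and use real arithmetic with no rounding between stages. Theorem 4 concerns a specific family of images. The constants are not optimized and we ran no experiments; erasure may be costly for images with many nearly gray pixels. We do not know whether the $\log n$ term in Theorem 1 is needed for unquantized images.

## A Proof of Lemma 1

Divide each pixel by its red value and use the coordinates $(g,b)\in(0,1)^2$. Put $m=\min(g,b)$ and $h=(g-b)/(1-m)$. The map $H_t$ fixes $m$ and adds $t$ to $h$, provided $|h+t|<1$. While the pixel stays on one side of the seam, this reads

$$H_t(g,b)=\begin{cases}(g+t(1-b),\,b)&\text{on the side }g\ge b,\\ (g,\,b-t(1-g))&\text{on the side }g\le b.\end{cases} \tag{4}$$

For small $\delta>0$, define

$$W_\delta=B_\mu\,H_{-\delta}\,B_{1+\delta}\,H_\delta,\qquad \mu=\frac{1+\delta}{1+2\delta-\delta^2},$$

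where the rightmost map acts first. Its cost is $2\pi\delta/3+\log(1+2\delta-\delta^2)\le4.99\,\delta$.

*Pixels on the seam.* Start from $(m,m)$ with $m\le1/2$, and put $m'=(1+\delta)m$. The first two maps give $(m+\delta(1-m),\,m')$. Its minimum is $m'$, and its hue is $h=\delta(1-2m)/(1-m')$. Since

$$(1-m')(h-\delta)=-\delta(1-\delta)m<0,$$

the third map crosses the seam and gives $(m',\,(1+2\delta-\delta^2)m)$. The last map gives $(m',m')$. Thus $W_\delta$ multiplies the pixel by exactly $1+\delta$.

*Pixels off the seam.* Take a small closed disc around the pixel that misses the seam. On this disc, (4) shows that $W_\delta$ is an affine map depending smoothly on $\delta$. The first-order terms cancel because $\mu=1-\delta+O(\delta^2)$. So $W_\delta$ and $W_\delta^{-1}$ both equal $\mathrm{id}+O(\delta^2)$ uniformly on the disc.

Choose $\delta$ with $(1+\delta)^j=e^{|s|}$. Apply $W_\delta^{j}$ if $s>0$ and $W_\delta^{-j}$ if $s<0$. The seam pixels reach their targets exactly, and every other pixel moves by $O(1/j)$. For large $j$ this is a red word of cost at most $5|s|$. ∎

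The next lemma turns approximate steering into exact steering. We keep the same coordinates.

**Lemma 2.** *Let $\Lambda>1$. Let $y$ have pixels $(g_i,b_i)\in(0,1)^2$ with $\Lambda b_i<1$, and suppose the ratios $\rho_i=g_i/b_i$ are distinct and lie in $(1/\Lambda,\Lambda)$. Then every image $y'$ that has the same red values and is sufficiently close to $y$ satisfies $\tilde d(y,y')\le5\log\Lambda$.*

*Proof.* Let $J$ be the interval $(1/\Lambda,\Lambda)$ with the $\rho_i$ removed. For $\beta\in J$, no pixel of $B_\beta y$ is on the seam. By (4), the derivative $X_\beta\in\mathbb R^{2N}$ of $B_\beta^{-1}H_tB_\beta y$ at $t=0$ has $i$th component

$$(1-\beta b_i,\;0)\ \text{ if }\beta<\rho_i,\qquad (0,\;-(1-g_i)/\beta)\ \text{ if }\beta>\rho_i.$$

We claim that these vectors span $\mathbb R^{2N}$. If $(\xi_i,\eta_i)_i$ is orthogonal to all of them, then on $J$

$$\sum_{i:\beta<\rho_i}\xi_i(1-\beta b_i)-\sum_{i:\beta>\rho_i}\eta_i(1-g_i)/\beta=0.$$

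On each interval of $J$ the left side is a linear combination of $1$, $\beta$ and $1/\beta$, so all three coefficients vanish. Crossing $\rho_i$ changes the coefficient of $1$ by $-\xi_i$ and that of $1/\beta$ by $-\eta_i(1-g_i)$. Hence $\xi_i=\eta_i=0$, which proves the claim.

Choose $\beta_1<\dots<\beta_{2N}$ in $J$ for which the $X_{\beta_j}$ form a basis. Apply the maps $B_{\beta_j}^{-1}H_{t_j}B_{\beta_j}$ to $y$ in this order. The result is a smooth function of $(t_j)$ near zero with invertible derivative, so it covers a neighborhood of $y$. After merging adjacent blue scalings, their total cost is

$$|\log\beta_1|+\log(\beta_{2N}/\beta_1)+|\log\beta_{2N}|\le4\log\Lambda.$$

For small $(t_j)$, the hue shifts cost at most $\log\Lambda$. ∎

## B Proof of Theorem 1

Let $\Omega_k$ be the set of unnormalized images with entries in $[2^{-k},2^k]$, where $k\ge1$. The next two lemmas also hold with the channels permuted.

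**Lemma 3.** *Let $x\in\Omega_k$ have distinct ratios $\rho_i=g_i/b_i$. Obtain $y$ by multiplying $(g_i,b_i)$ by $e^{s_i}$, where $\sum_i|s_i|\le1$. Then $\tilde d(x,y)\le48k$.*

*Proof.* Multiply the red channel of both images by $2^{4k+4}$. In both, $g/r$ and $b/r$ are now at most $2^{-2k-2}$. Put $\Lambda=2^{2k+1}$, and order the pixels so that $\rho_1<\dots<\rho_N$.

Applying $B_{\rho_1}$ puts the first pixel, and no other, on the seam. Slide it by $s_1$ using Lemma 1. Then apply $B_{\rho_2/\rho_1}$ and slide the second pixel by $s_2$. Continue in this way, and finish with $B_{1/\rho_N}$. Red remains strictly largest throughout. For the rescaled images we obtain $x\to_\ell y$ with $\ell=4\log\Lambda+5$.

Lemma 2 applies at $y$ and completes the motion at additional cost $5\log\Lambda$. Including the red scaling and its inverse, the total is at most $26k+22\le48k$. ∎

We now define the compression. Choose

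$$\beta\in[2^{-2k-1},\,2^{-2k}],\qquad K\in[4N2^{2k},\,8N2^{2k}].$$

Let $M$ multiply the channels by $(K,1,\beta)$ and then apply $H_{1/2}$. Its cost is $O(k+\log N)$. A pixel of an image in $\Omega_k$ satisfies $\beta b\le g\le Kr/4$. After the scaling its hue therefore lies in $[0,1/4]$, and it stays in one sector under $H_{1/2}$. Thus

$$M(r,g,b)=(\hat r,\hat g,\hat b)=\left(Kr,\;g+\tfrac12(Kr-\beta b),\;\beta b\right). \tag{5}$$

In particular,

$$\hat g\ge\frac{Kr}{2}\ge2N2^k,\qquad \frac{\hat g}{\hat r}=\frac12+\frac1K\left(\frac gr-\frac{\beta b}{2r}\right). \tag{6}$$

Also $M\Omega_k\subset\Omega_{k'-1}$, where $k'=3k+4+\log N$.

**Lemma 4.** *If $x,x'\in\Omega_k$ agree in their red and blue channels, and the ratios $r_i/b_i$ are distinct, then $\tilde d(x,x')=O(k+\log N)$.*

*Proof.* Apply $M$ to both images and put $s_i=\frac12\ln(\hat g_i'/\hat g_i)$. We have $|\hat g_i'-\hat g_i|\le2^k$, so (6) gives $\sum_i|s_i|\le1/4$. Pass from $Mx$ to $Mx'$ in three steps:

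$$(\hat r_i,\hat g_i,\hat b_i)\mapsto(\hat r_ie^{-s_i},\hat g_i,\hat b_ie^{-s_i})\mapsto(\hat r_ie^{-s_i},\hat g_ie^{s_i},\hat b_i)\mapsto(\hat r_i,\hat g_i',\hat b_i).$$

All these images lie in $\Omega_{k'}$, and each step multiplies two channels by a common factor. Lemma 3 applies to the three steps if, respectively, the numbers

$$\hat r_i/\hat b_i,\qquad \sqrt{\hat g_i\hat g_i'}\big/\hat b_i,\qquad \hat g_i'/\hat r_i$$

are distinct as $i$ varies.

The first are distinct by hypothesis. By (6), the third are distinct for all but finitely many $\beta$, whatever $K$ is. Fix such a $\beta$. The squares of the second are quadratic polynomials in $K$ with distinct leading coefficients $r_i^2/(4\beta^2b_i^2)$. They are therefore distinct for all but finitely many $K$. Fix such a $K$. Then $\tilde d(Mx,Mx')\le144k'$, and adding the costs of $M$ and $M^{-1}$ proves the lemma. ∎

*Proof of Theorem 1.* Every sequence of shifts acts on the pixels by one bijection that commutes with positive scalars. It therefore preserves the pattern. Conversely, if the patterns agree, it suffices to steer one representative of each proportionality class. So assume that $N=n$ and that no two pixels are proportional.

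The pairs $(g_i/r_i,\,b_i/r_i)$ are then distinct within each image. By (6), for all but finitely many $\beta$, both $Mx$ and $My$ have distinct green-to-red ratios. Apply Lemma 4, with $k'$ in place of $k$, three times to each image:

1. Replace the blue channel by a common vector $b^*\in[1/2,1]^N$, chosen so that the green-to-blue ratios are distinct in each image.
2. Replace the red channel by a common vector $r^*\in[1/2,1]^N$, chosen so that the ratios $r_i^*/b_i^*$ are distinct.
3. Replace the green channel by the all-ones vector.

Each step supplies the distinctness needed by the next. The two images now coincide, and the total cost is $O(k+\log n)$.

A $k$-bit image has $n\le2^{3k}$, which gives the bound $4Ck$.

For the lower bound, let the first pixel of both images be $(1,1,1)$. Let all other pixels be $(1,\frac12,\frac12)$ in $x$ and $2^{-k}(2,1,1)$ in $y$. Let $V_i$ be the largest channel of pixel $i$. The quantity $\log(V_1/V_2)$ is unchanged by hue shifts, and a color shift changes it by at most $\max\theta-\min\theta\le\sqrt2\|\theta\|_2$. It equals $0$ in $x$ and $k-1$ in $y$. ∎

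## C Proof of Theorem 2

*Stability of the gap.* We first show that, for a positive color $z$ and $\omega\in[-\sigma,\sigma]^{15}$,

$$|\gamma_\tau(A_{\tau,\omega}z)-\gamma_\tau(z)|\le6\sigma\quad\text{if either term is nonnegative.} \tag{7}$$

Scale $z$ and $A_{\tau,\omega}z$ to have the forms $(1,w,m)$ and $(1,w',m')$ in the order $\tau$. Then $m'=\lambda m$ and $w'=\lambda'u$, where $u=w+p_\tau+q_\tau m$. The numbers $\lambda,\lambda'$ and their reciprocals are within $1.5\sigma$ of 1.

- If $0<m\le w\le1$, then $|m'-m|\le1.5\sigma$, $|u-w|\le2\sigma$ and $|w'-u|\le1.6\sigma$.
- If $0<m'\le w'\le1$, then $|m'-m|\le1.5\sigma$, $|u-w|\le2.1\sigma$ and $|w'-u|\le1.5\sigma$.

In both cases $|w'-w|\le4\sigma$, and (7) follows.

By (7), a pixel that passes the test for $\tau$ has $\gamma_\tau(z)\ge\sigma$. So at most one $\tau$ passes, and $\phi_\omega$ is well defined. Also by (7), every pixel of gap at least $13\sigma$ passes.

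Each gain $2^{\theta_j}$ is within $0.75\sigma$ of 1, so a retained channel changes by at most $2\sigma V+0.75\sigma(1+2\sigma)V\le3\sigma V$. If nothing is erased, the normalizing constant is within $0.75\sigma$ of 1, which gives the bound $4\sigma$.

*Absorbing a shift.* Let $Q$ be the uniform distribution of $\omega$, and let $T$ be a shift. Suppose that a reparameterization $\omega\mapsto\omega'$ satisfies $\phi_\omega\circ T=\phi_{\omega'}$ whenever both parameters lie in the box. Couple $\omega'$ optimally with a sample from $Q$. When the two agree, so do the outputs. Hence

$$\mathsf{TV}(\mathcal S(Tx),\mathcal S(x))\le\mathsf{TV}(\text{law of }\omega',\,Q).$$

Normalizing $Tx$ has no effect here, since $\phi_\omega$ commutes with positive scalars. We will use two facts about the uniform distribution on $[-\sigma,\sigma]$. Translation by $u$ changes it by at most $|u|/(2\sigma)$ in total variation, and dilation by $\lambda$ changes it by at most $|\ln\lambda|$.

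*Color shifts.* If $T$ has parameter $\vartheta$, then $A_{\tau,\omega}T=A_{\tau,\omega'}$ for

$$\theta'=\theta+\vartheta,\qquad p_\tau'=2^{\vartheta_{\tau_1}-\vartheta_{\tau_2}}p_\tau,\qquad q_\tau'=2^{\vartheta_{\tau_3}-\vartheta_{\tau_2}}q_\tau.$$

Thus $\phi_\omega\circ T=\phi_{\omega'}$. Summing over the fifteen coordinates bounds the total variation by

$$\|\vartheta\|_1/(2\sigma)+12\|\vartheta\|_2\le6\|\vartheta\|_2/\sigma.$$

*Hue shifts.* Let $|t|\le\sigma$. Let $L_{\tau,t}$ be the linear map $w\mapsto w+e_\tau t(V-m)$, where $e_\tau=\pm1$ is the sign of the sector. Then $A_{\tau,\omega}L_{\tau,t}=A_{\tau,\omega'}$ for

$$\theta'=\theta,\qquad p_\tau'=p_\tau+e_\tau t,\qquad q_\tau'=q_\tau-e_\tau t.$$

Suppose that both parameters lie in the box, and that either $H_tz$ passes test $\tau$ for $\omega$, or $z$ passes it for $\omega'$. By (7), one of $H_tz$ and $z$ has $\gamma_\tau\ge\sigma$. Since $|t|(V-m)\le\sigma V$, the rotation between them stays in that sector. So $H_tz=L_{\tau,t}z$, and both tests pass with the same output.

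This proves $\phi_\omega\circ H_t=\phi_{\omega'}$. The total variation is at most $12|t|/(2\sigma)$, which is at most $6/\sigma$ times the cost. Larger hue shifts can be subdivided, and the triangle inequality gives (1). ∎

## D Proof of Theorem 3

The lower bound is (2). For the upper bound, all images below have red values 1.

*Continuity at the seam.* We claim that

$$\tilde d(x(m),y)\to0\quad\text{as }y\to x(m). \tag{8}$$

For small $t>0$, the image $H_tx(m)$ has the distinct green-to-blue ratios $1+t(1/m_i-1)$. Lemma 2 applies to it with $\Lambda=1+t/\min_i m_i$. Since $H_t$ is continuous,

$$\limsup_{y\to x(m)}\tilde d(x(m),y)\le2\pi t/3+5\log\Lambda.$$

Letting $t\to0$ proves (8).

*Moving a subset.* Suppose that $m_i'=e^sm_i$ for $i$ in a set $I$, and $m_i'=m_i$ otherwise. In both $x(m)$ and $x(m')$, add a small $\eta>0$ to the green values outside $I$. The pixels on the seam are now exactly those in $I$. By Lemma 1, the first perturbed image can be brought within $\eta$ of the second at cost at most $5|s|$. Let $\eta\to0$ and use (8) at both ends. We obtain

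$$\tilde d(x(m),x(m'))\le5|s|. \tag{9}$$

*The general case.* Put $\Delta_i=\ln(m_i'/m_i)$. First lower all the $\ln m_i$ with $\Delta_i<0$ at unit speed, stopping each at its target. Then raise those with $\Delta_i>0$ in the same way. This consists of finitely many steps of the form (9), with total $\sum|s|\le2\|\Delta\|_\infty$. Every coordinate stays between its initial and final values.

Inequality (9) requires distinct coordinates at the ends of each step. To arrange this, multiply $m_i$ and $m_i'$ by a common factor $\lambda_i<1$. This leaves $\Delta$ unchanged, and a tie occurs only on finitely many hyperplanes in $(\lambda_i)$. Let the factors tend to 1 while avoiding these hyperplanes, and apply (8) again. ∎

## E Proof of Theorem 4

**Lemma 5.** *For $0<a\le1$ there is a pair $(v,v')$ of uniform points of $[0,1]^N$, with $\|v-v'\|_\infty\le a$, such that every measurable set $A$ satisfies*

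$$\mathbb P[v\in A,\;v'\in A]\le|A|^{1+a^2/8}.$$

*Proof.* Work first on $\mathbb R/2\mathbb Z$ with its uniform probability measure. Let $P$ be convolution with the uniform distribution on $[-a,a]$, and put $q=2+2a^2/3$. We show that $\|Pf\|_q\le\|f\|_2$.

Write $f=\bar f+g$, where $g$ has mean zero, and let $h=Pg$. The Fourier multipliers of $P$ are $\sin(\pi ja)/(\pi ja)$. The elementary inequality $(\sin t/t)^2(1+t^2/3)\le1$, followed by Cauchy–Schwarz, gives

$$\|g\|_2^2\ge\|h\|_2^2+\frac{\pi^2a^2}{3}\sum_{j\ne0}j^2|\hat h(j)|^2\ge\|h\|_2^2+a^2\|h\|_\infty^2.$$

Next, $\|h\|_q^2\le\|h\|_2^{4/q}\|h\|_\infty^{2-4/q}\le\|h\|_2^2+\frac{q-2}{2}\|h\|_\infty^2$. Adding $(q-2)\|h\|_q^2\le(q-2)\|h\|_\infty^2$ yields

$$(q-1)\|h\|_q^2\le\|h\|_2^2+\tfrac32(q-2)\|h\|_\infty^2\le\|g\|_2^2.$$

We also use the standard smoothness inequality (compare [20])

$$\|\bar f+h\|_q^2\le\bar f^2+(q-1)\|h\|_q^2.$$

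It holds because $t\mapsto\|\bar f+th\|_q^2$ has derivative zero at $t=0$, and has second derivative at most $2(q-1)\|h\|_q^2$ by Hölder's inequality. Combining the last two displays gives $\|Pf\|_q\le\|f\|_2$.

Since $q\ge2$, Minkowski's integral inequality extends this bound to $P^{\otimes N}$. Hölder's inequality then gives

$$\langle\mathbf 1_A,P^{\otimes N}\mathbf 1_A\rangle\le|A|^{1-1/q}|A|^{1/2}\le|A|^{1+a^2/8}.$$

Finally, take a uniform point of the torus and its perturbation under $P^{\otimes N}$. Map each coordinate to its distance from $2\mathbb Z$. This map is 1-Lipschitz and carries the uniform measure to the uniform measure on $[0,1]$, so it produces the required pair. ∎

*Proof of Theorem 4.* Take $a=\epsilon/20$ in Lemma 5, and put $\kappa=a^2/8=\epsilon^2/3200$. Almost surely, $v$ and $v'$ each have distinct coordinates. We can undo the blue scaling, apply Theorem 3 and restore the scaling. Since $|\ln m_i-\ln m_i'|\le|v_i-v_i'|$, this gives

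$$d(x_\beta(v),x_\beta(v'))\le2|\log\beta|+10a\le\epsilon.$$

Let $E_1,E_2,\dots$ be the sets available to the decoder. Let $f_j(v)$ be the probability that it chooses $E_j$ when the input is $x_\beta(v)$. Put $A_{j,t}=\{v:f_j(v)>t\}$ and $s_{j,t}=|A_{j,t}|$, so that $\sum_j\int_0^1s_{j,t}\,dt=1$. Decoding cannot increase total variation. Hence (1) and Lemma 5 give

$$\psi(\epsilon)\ge\sum_j\mathbb E\,(f_j(v)-f_j(v'))_+=\sum_j\int_0^1\mathbb P[v\in A_{j,t},\,v'\notin A_{j,t}]\,dt\ge\sum_j\int_0^1\left(s_{j,t}-s_{j,t}^{1+\kappa}\right)dt.$$

On the other hand,

$$\mathbb P[v\in E(Z)]=\sum_j\int_0^1|A_{j,t}\cap E_j|\,dt\le\sum_j\int_0^1\min(s_{j,t},\alpha)\,dt.$$

It remains to check that, for $0\le s\le1$,

$$\min(s,\alpha)\le s-s^{1+\kappa}+\alpha^\kappa s.$$

For $s\le\alpha$ this is immediate. For $s\ge\alpha>0$ it says that $\alpha/s+s^\kappa\le1+\alpha^\kappa$. The left side is convex in $\ln s$, and the inequality holds at both endpoints $s=\alpha$ and $s=1$. Summing over $j$ and integrating over $t$ gives $\mathbb P[v\in E(Z)]\le\psi(\epsilon)+\alpha^\kappa$. ∎
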